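\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\fr}[1]{\mathsf{#1}}
\newcommand{\AB}{\fr{AB}}
\newcommand{\AbB}{\fr{\ov AB}}
\newcommand{\ABBL}{\fr{AB\ov B\,\ov L}}
\newcommand{\AABB}{\fr{A\ov AB\ov B}}
\newcommand{\HSb}{\fr{HS}^{\Box}}
\newcommand{\HSd}{\fr{HS}^{\Diamond}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ack}{\mathbf F_{\omega}}
\newcommand{\HAck}{\mathbf F_{\omega^\omega}}
\newcommand{\al}{\operatorname{alph}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rmk}{{\triangleleft}}
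\newcommand{\f}[1]{\mathit{#1}}

\title{Interval Temporal Logics with All Boxes or All Diamonds:\\
Decidability over Finite Linear Orders and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fragments of Halpern and Shoham's interval temporal logic HS have been
classified under the convention that a fragment contains both the box and the
diamond of each of its relations. We put formulas in negation normal form and
select boxes and diamonds separately. Over finite linear orders, this yields two
maximal decidable logics in which all twelve Allen relations occur: $\ABBL$
extended with all boxes, and $\AABB$ extended with all diamonds. Finite
satisfiability is hyper-Ackermann-complete for both. The second result rests on
a well-quasi-order on words that is finer than Higman's. We then classify all
selections of boxes and diamonds that include $\AB$ or $\AbB$. Over finite
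orders, each is EXPSPACE-complete, Ackermann-complete, hyper-Ackermann-complete,
or undecidable, according to a syntactic criterion. Exactly one of these
selections is maximal decidable over $\Z$ and over the class of strongly
discrete orders, and exactly three are over $\N$.
\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula describes a stretch of time, and a
modality moves from one stretch to another. The reference logic of this kind is
Halpern and Shoham's HS~\cite{HS}. It has a modality for each of the twelve
relations that can hold between two distinct intervals of a linear
order~\cite{Allen}, namely those of Table~\ref{tab} and their inverses. Since HS
is undecidable, a long line of work has asked how much of it can be kept in a
decidable logic.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
\bf Relation & $X$ & $[x,y]\,R_X\,[x',y']$ \bf iff\\
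\hline
meets & $A$ & $y=x'$\\
before & $L$ & $y<x'$\\
started-by & $B$ & $x=x'$ and $y'<y$\\
finished-by & $E$ & $y=y'$ and $x<x'$\\
contains & $D$ & $x<x'$ and $y'<y$\\
overlaps & $O$ & $x<x'<y<y'$\\
\hline
\end{tabular}
\caption{Six Allen relations. The inverse of $X$ is written $\ov X$.}
\label{tab}
\end{table}

Bresolin, Della Monica, Montanari, Sala, and Sciavicco completed the
classification of the fragments defined by sets of relations, over finite linear
orders~\cite{Finite} and over strongly discrete ones~\cite{Source}. The border
runs as follows:
(i)~each of $\fr D$, $\fr{\ov D}$, $\fr O$, and $\fr{\ov O}$ is undecidable on
its own~\cite{Dark,MM};
(ii)~over finite orders, the maximal decidable fragments are $\AABB$ and its
mirror image~\cite{MPS,Finite}, which are Ackermann-complete~\cite{Schmitz16};
(iii)~over strongly discrete orders, they are $\ABBL$ and its mirror image,
which are EXPSPACE-complete~\cite{BSS,Source};
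(iv)~over $\N$, the fragment $\fr{\ov AB\ov B}$ is decidable as
well~\cite{Source}.

Two kinds of faulty machines occur along this border. Counters may lose units in
the reductions of~\cite{MPS}, and they may gain units in the main reduction
of~\cite{Source}. In the latter, a box prevents units from merging: an interval
that links two copies of a unit has no suffix of the same kind. This suggests
that the two kinds of faults depend on the \emph{polarity} with which a relation
is used. We show that they do. Added to $\AB$, the box of $D$ or $O$ gives a
channel that may gain messages, and the diamond gives a channel that may lose
them. Over finite orders, undecidability needs both.

We therefore study \emph{signed} fragments, whose formulas are in negation
normal form and whose boxes and diamonds are chosen independently. We prove the
following results.
(i)~Over finite orders, $\ABBL$ stays decidable when all twelve boxes are added,
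and $\AABB$ stays decidable when all twelve diamonds are added. The resulting
logics $\HSb$ and $\HSd$ are hyper-Ackermann-complete, and any further Allen box
or diamond makes them undecidable.
(ii)~We determine the decidability and the exact complexity of every signed
fragment that includes $\AB$ or $\AbB$, over finite orders, strongly discrete
orders, $\Z$, and $\N$.
(iii)~In particular, over strongly discrete orders the only new operator that
$\ABBL$ admits is $[\ov A]$, whereas over $\N$ the fragment $\fr{\ov AB\ov B}$
admits the four diamonds $\dia{\ov E}$, $\dia D$, $\dia{\ov D}$, and
$\dia{\ov O}$ together.

The two logics allow arbitrary nesting and arbitrary valuations. For example,
$\HSb$ can say that no service interval lies strictly inside another, by
$[L](\f{serve}\to[D]\neg\f{serve})$. In $\HSd$ one can say that every job
contains a check and overlaps a backup, by
$[L](\f{job}\to\dia D\f{check}\wedge\dia O\f{backup})$. Over the three symmetric
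classes of orders, our classification carries over to mirror images. We do not
classify the mirror images over $\N$, nor the remaining signed fragments.

To our knowledge, no decidable extension of $\AB$ by an operator for $D$ or $O$
was known over finite orders under the standard semantics. Earlier positive
results on $D$ use dense orders~\cite{Cone}, make the relation
reflexive~\cite{Refl}, or assume homogeneous valuations~\cite{Hom}. Boxes and
diamonds are distinguished in the Horn fragments of~\cite{Horn}, but there a box
may occur on both sides of an implication, and Horn formulas with boxes are
undecidable over discrete orders under the irreflexive semantics. Purely
universal and purely existential fragments have been used in model
checking~\cite{MMP}.

Our upper bounds read a model row by row, as Montanari, Puppis, and Sala
do~\cite{MPS}, and use standard arguments on well-structured transition
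systems~\cite{ACJT,FS}. In~\cite{MPS} a row can be treated as a multiset; here
its order matters. For $\HSb$ the subword order suffices, much as it does for
metric temporal logic on finite words~\cite{OW}. For $\HSd$ it does not, because
an element inserted in a row needs witnesses on both sides. We use surjections
between words that respect both first and last occurrences. Orders that
constrain first occurrences only are known to be well-quasi-orders from
Aichinger, Mayr, and McKenzie~\cite{AMM} and from Sam and Snowden~\cite{SS}. The
idea of obtaining a reliable computation from two opposite faulty ones appears
in Hampson, Kikot, and Kurucz~\cite{HKK}.

\section{HS and its Signed Fragments}

A linear order is \emph{strongly discrete} if there are finitely many points
between any two of its points. Such an order is finite or isomorphic to $\N$, to
$\Z$, or to the negative integers. An \emph{interval} is a pair $[x,y]$ with
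$x<y$. A \emph{model} over the order assigns an arbitrary set of intervals to
each proposition letter. Let $\cH$ be the set of the twelve relation names.
Formulas are given by
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid[X]\varphi\mid\dia X\varphi\qquad(X\in\cH).
\]
The formula $[X]\varphi$ (resp., $\dia X\varphi$) holds at an interval if
$\varphi$ holds at all (resp., some) of its $R_X$-successors. Implications and
negations of compound formulas abbreviate their negation normal forms. A formula
is \emph{satisfiable} over a class of orders if it holds at some interval of a
model over an order in the class. The following equivalences, and their duals
for boxes, are immediate from Table~\ref{tab}:
\begin{equation}\label{eq:def}
\begin{aligned}
\dia L\varphi&\equiv\dia A\dia A\varphi,&
\dia D\varphi&\equiv\dia B\dia E\varphi,&
\dia O\varphi&\equiv\dia E\dia{\ov B}\varphi,\\
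\dia{\ov L}\varphi&\equiv\dia{\ov A}\dia{\ov A}\varphi,&
\dia{\ov D}\varphi&\equiv\dia{\ov B}\dia{\ov E}\varphi,&
\dia{\ov O}\varphi&\equiv\dia B\dia{\ov E}\varphi.
\end{aligned}
\end{equation}

\begin{definition}
A \emph{signed fragment} is a pair $\cF=(\cF_\Box;\cF_\Diamond)$ of subsets of
$\cH$. Its formulas use $[X]$ only for $X\in\cF_\Box$, and $\dia X$ only for
$X\in\cF_\Diamond$. Inclusion of signed fragments is componentwise. An ordinary
fragment, such as $\AB$, is a signed fragment with equal components. A
\emph{$B$-fragment} is a signed fragment that includes $\AB$ or $\AbB$.
\end{definition}

We put
\[
\cP=\{A,B,\ov B,L,\ov L\},\qquad \cQ=\cP\cup\{\ov A\},\qquad
\HSb=(\cH;\cP),\qquad \HSd=(\cQ;\cH).
\]
By~\eqref{eq:def}, $(\cP;\cP)$ is equivalent to $\ABBL$, and $(\cQ;\cQ)$ to
$\AABB$. The intersection of $\HSb$ and $\HSd$ is $(\cQ;\cP)$. The \emph{mirror
image} of a fragment is obtained by reversing time, which exchanges $A$ with
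$\ov A$, $L$ with $\ov L$, $B$ with $E$, $\ov B$ with $\ov E$, and $O$ with
$\ov O$.

We use the fast-growing functions $F_\alpha$ and the complexity classes
of~\cite{Schmitz16}. A problem is in $\Ack$ (Ackermann) if it can be solved in
time $F_\omega(p(n))$ for a primitive recursive $p$. It is in $\HAck$
(hyper-Ackermann) if it can be solved in time $F_{\omega^\omega}(p(n))$ for a
multiply recursive $p$. Computing such a bound and searching all objects of that
size stays within the class~\cite[Sections 4 and 5]{Schmitz16}.

\begin{theorem}\label{thm:fin}
Let $\cF$ be a $B$-fragment. Its satisfiability problem over finite linear
orders is
\begin{enumerate}
\item[(i)] EXPSPACE-complete, if $\cF\subseteq(\cQ;\cP)$;
\item[(ii)] $\Ack$-complete, if $\cF\subseteq(\cQ;\cQ)$ and
$\cF\not\subseteq(\cQ;\cP)$;
\item[(iii)] $\HAck$-complete, if $\cF$ is included in $\HSb$ or in $\HSd$, and
$\cF\not\subseteq(\cQ;\cQ)$;
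\item[(iv)] undecidable, otherwise.
\end{enumerate}
\end{theorem}

The negation of an $\HSb$-formula belongs to $\HSd$. Hence validity of
$\HSb$-formulas over finite orders is decidable too.

\begin{theorem}\label{thm:sd}
Over $\Z$, and over the class of strongly discrete linear orders, satisfiability
for a $B$-fragment $\cF$ is EXPSPACE-complete if $\cF\subseteq(\cQ;\cP)$, and
undecidable otherwise.
\end{theorem}

Sections~\ref{sec:hard}--\ref{sec:low} prove these two theorems.
Section~\ref{sec:nat} deals with $\N$.

\section{Hardness and Undecidability}\label{sec:hard}

All our reductions start from one kind of system. We write $u\preceq v$ if $u$
is a (scattered) subword of $v$.

\begin{definition}
A \emph{system} consists of a finite alphabet $\Delta$, a relation
$\tau\subseteq\Delta^*\times\Delta^*$ given by a finite transducer, and regular
languages $\f{Init},\f{Fin}\subseteq\Delta^*$. A \emph{trace} is a nonempty
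sequence $(u_1,v_1),(u_2,v_2),\dots$ of pairs in $\tau$ with $u_1\in\f{Init}$.
It is \emph{accepting} if it is finite and its last $v_i$ is in $\f{Fin}$, or if
infinitely many $v_i$ are in $\f{Fin}$. It is \emph{exact}, \emph{lossy}, or
\emph{gainy} if all consecutive pairs satisfy $u_{i+1}=v_i$,
$u_{i+1}\preceq v_i$, or $v_i\preceq u_{i+1}$, respectively.
\end{definition}

In a \emph{counter system}, $\tau$ is the error-free step relation of a counter
machine with zero tests, whose configurations are written as words
$q\,c_1^{n_1}\cdots c_k^{n_k}$. For such words, $u\preceq v$ iff no letter
occurs more often in $u$ than in $v$. A channel machine gives a system in the
same way, with configurations $q\,w_1\cdots w_k$ and disjoint channel alphabets.
In this vocabulary, the known results on faulty machines read as follows.

\begin{fact}\label{fact:machines}
\leavevmode
\begin{enumerate}
\item[(a)] The existence of a finite accepting exact trace is undecidable for
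counter systems~\cite{Minsky}.
\item[(b)] The existence of a finite accepting lossy trace is $\Ack$-hard for
counter systems~\cite{Schn}, and $\HAck$-hard for arbitrary systems~\cite{CS}
(see also~\cite{Schmitz16}).
\item[(c)] The existence of an infinite lossy trace is undecidable for counter
systems, where $\f{Init}$ may be infinite~\cite{Mayr}.
\item[(d)] The existence of an infinite accepting gainy trace is undecidable for
counter systems~\cite{DL}.
\end{enumerate}
\end{fact}

Inverting $\tau$ and exchanging $\f{Init}$ with $\f{Fin}$ turns finite accepting
lossy traces, read backwards, into gainy ones. So the existence of a finite
accepting gainy trace is $\HAck$-hard as well.

\paragraph{Traces as words.}
For $w=d_1\cdots d_r\in\Delta^*$, let $\hat w=\$d_1\$\cdots\$d_r\$$, where $\$$
is a new letter. Adjacent letters of $\hat w$ differ, and $w\preceq w'$ iff
$\hat w\preceq\hat w'$. A \emph{block} for $(u,v)$ is a word of odd length in
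which each position carries an \emph{input} and an \emph{output} from
$\Delta\cup\{\$,\varepsilon\}$. The inputs spell $\hat u$, the outputs spell
$\hat v$, and both are $\varepsilon$ at the first, third, fifth, \dots\
position. An \emph{input position} is one whose input is not $\varepsilon$, and
likewise for outputs. From the transducer we obtain a regular language that
consists of at least one block for each pair in $\tau$. We use only blocks from
this language. A step of a counter system inserts at most one letter, so for
counter systems we can and do bound the number of consecutive positions with
input $\varepsilon$.

A \emph{plain code} of a trace is a concatenation of blocks for its pairs. In an
\emph{alternating code}, every second block is written backwards. A code begins
with a marker $\lm$ and, if finite, ends with a marker $\rmk$. Every position of
a block also records its \emph{phase} (the number of the block modulo~3),
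whether it is the leftmost or the rightmost position of the block, and whether
the block is the first or the last one.

The definition of a trace does not relate $v_i$ to $u_{i+1}$. Hence the codes of
either kind of the finite accepting traces form a regular language. We annotate
positions with the states of an automaton for it. This gives a finite directed
graph $(\Sigma,\f{Adj})$ whose paths from $\lm$ to $\rmk$ are exactly the
annotated codes. No edge enters $\lm$ or leaves $\rmk$.

\paragraph{Words in models.}
For each symbol $\sigma\in\Sigma$ we use proposition letters $\sigma^l$ and
$\sigma^r$, which say that the left or the right endpoint carries $\sigma$. For
a set $\pi$ of symbols, $\pi^l$ and $\pi^r$ are the corresponding disjunctions.
Our formulas are evaluated at an interval $[x_0,y_0]$, and they describe a
\emph{region} of the order. The definitions depend on whether we work with $\AB$
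or with $\AbB$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
 & \AB & \AbB\\ \hline
\text{region} & \{x: x\ge y_0\} & \{x: x\le x_0\}\\
G\psi & [A]\psi\wedge[A][A]\psi & [\ov A]\psi\wedge[\ov A][\ov A]\psi\\
\f{ends} & \dia A\top\wedge[A]\lm^l\wedge G(\dia A\top\vee\rmk^r)
 & \dia{\ov A}\top\wedge[\ov A]\rmk^r\wedge G(\dia{\ov A}\top\vee\lm^l)\\
\f{agree} & G\bigwedge_\sigma(\sigma^r\to[A]\sigma^l)
 & G\bigwedge_\sigma(\sigma^l\to[\ov A]\sigma^r)\\
\f{inside} & [A]\neg\lm^l\wedge[B][A]\neg\lm^l & [B]\neg\rmk^r\\
\f{start}(\pi,\psi) & G(\pi^r\to\dia A\psi)
 & [\ov A](\pi^l\to\psi\vee\dia B\psi)
\end{array}
\]
Let $\f{one}$ say that exactly one letter $\sigma^l$ and exactly one letter
$\sigma^r$ hold, and put
\[
\f{lay}=\f{ends}\wedge\f{agree}\wedge G\Bigl(\f{one}\wedge\bigl([B]\bot\to
\textstyle\bigvee_{(\sigma,\rho)\in\f{Adj}}(\sigma^l\wedge\rho^r)\bigr)\Bigr).
\]

\begin{lemma}\label{lem:lay}
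Suppose that $\f{lay}$ holds at $[x_0,y_0]$ and that the region is finite.
\begin{enumerate}
\item[(a)] The points of the region carry symbols that spell a code of a finite
accepting trace. An interval of the region satisfies $\sigma^l$ (resp.,
$\sigma^r$) iff its left (resp., right) endpoint carries $\sigma$.
\item[(b)] An interval reached from an interval of the region by $\ov A$, $D$,
$\ov D$, $O$, or $\ov O$ satisfies $\f{inside}$ iff it lies in the region.
\item[(c)] If $\pi$ contains no marker, $\f{start}(\pi,\psi)$ says that every
point with a symbol in $\pi$ is the left endpoint of an interval of the region
that satisfies $\psi$.
\end{enumerate}
Conversely, every such code arises in this way in a finite model and, in the
case of $\AbB$, also in a model over $\N$.
\end{lemma}

\begin{proof}
The operator $G$ ranges exactly over the intervals of the region. Each inner
point of the region both starts and ends such an interval, so $\f{agree}$ and
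$\f{one}$ make all these intervals name the same symbol for it. The formula
$\f{ends}$ does the same for the two extreme points. As $[B]\bot$ defines the
intervals $[x,x+1]$, the symbols form a path from $\lm$ to $\rmk$. This
gives~(a), and (c) follows.

The markers occur only at the extreme points, so $\f{inside}$ holds throughout
the region. Let $[x',y']$ be reached as in~(b) and not lie in the region. For
$\AB$ we have $x'<y_0\le y'$, and $[x',y_0]$ satisfies $\dia A\lm^l$. For $\AbB$
we have $x'<x_0<y'$, and $[x',x_0]$ satisfies $\rmk^r$. In both cases
$\f{inside}$ fails. For the converse, take the positions of the code as the
region, and add points on the left (for $\AB$) or on the right (for $\AbB$).
\end{proof}

\paragraph{Comparing consecutive blocks.}
Let $\f{ph}_e$ be the set of symbols of phase $e\in\Z/3\Z$, and put
\[
\f{rect}_e=\f{ph}_e^l\wedge\f{ph}_{e+1}^r\wedge[B]\neg\f{ph}_{e+2}^r.
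\]
In the region, this formula holds at $[x,y]$ iff $x$ lies in a block $I$ of
phase $e$ and $y$ lies in the next block $J$. We call $I\times J$ a
\emph{rectangle}, and we call $D,\ov D,O,\ov O$ the \emph{cone relations}.
Intervals from different rectangles of the same phase are disjoint, so no cone
relation connects them. Within a rectangle, a cone relation $X$ is a product
order:
\[
[x,y]\,R_X\,[x',y']\quad\text{iff}\quad x<_1x'\text{ and }y<_2y',
\]
where $(<_1,<_2)$ is $(<,>)$ for $D$, $(>,<)$ for $\ov D$, $(<,<)$ for $O$, and
$(>,>)$ for $\ov O$.

A \emph{matching} from $I$ to $J$ is a map $f$ from the output positions of $I$
to the input positions of $J$ that preserves letters and is such that $x<_1x'$
implies $f(x')<_2f(x)$. Matchings from $J$ to $I$, which send input positions to
output positions, are defined symmetrically. In the order of time, matchings are
increasing for $D,\ov D$ and decreasing for $O,\ov O$. We therefore say that
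plain codes \emph{suit} $D$ and $\ov D$, and that alternating codes suit $O$ and
$\ov O$. If the code suits $X$ and $I$ is its $i$-th block, there is a matching
from $I$ to $J$ iff $v_i\preceq u_{i+1}$, and there is one from $J$ to $I$ iff
$u_{i+1}\preceq v_i$.

We need the following sets of symbols: $\f{in}$ for the input positions,
$\f{least}$ for the $<_1$-least position of a block, $\f{src}_e$ for the output
positions of phase $e$ outside the last block, and $\f{tgt}_e$ for the input
positions of phase $e+1$ outside the first block. The propositional formula
$\f{eq}$ says that the output at the left endpoint equals the input at the right
endpoint and is not $\varepsilon$. Take new letters $p,q,s$, and write
$p_e,q_e,s_e$ for their conjunctions with $\f{rect}_e$. We define
\begin{align*}
\f{gain}_X&=\bigwedge_e\Bigl(\f{start}(\f{src}_e,\,p_e\wedge\f{eq})\wedge
 G(p_e\to[X]\neg p_e)\Bigr),\\
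\f{count}&=G(q\to[B]\neg q)\wedge\bigwedge_e G\bigl(\f{tgt}_e^l\to
 \dia{\ov A}(\f{inside}\wedge q_e\wedge\f{eq})\bigr).
\end{align*}
The formula $\f{loss}_X$ is the conjunction, over all $e$, of
\begin{gather}
\begin{cases}
G\bigl(s_e\to[B](\f{rect}_e\to s)\bigr)&\text{if $<_2$ is $<$,}\\
G\bigl(\f{rect}_e\wedge\neg s\to[B]\neg s_e\bigr)&\text{if $<_2$ is $>$,}
\end{cases}\label{eq:l1}\\
G\bigl(\f{rect}_e\wedge\f{least}^l\wedge\f{in}^r\to s\bigr),\label{eq:l2}\\
G\bigl(s_e\wedge\f{in}^r\wedge\neg\f{eq}\to\dia X(\f{inside}\wedge s_e)\bigr).
\label{eq:l3}
\end{gather}
Finally, $\f{len}_X$ is $\f{loss}_X$ with $\f{eq}$ weakened so that it
identifies all letters of $\Delta$, while keeping them distinct from $\$$.
Beyond $\AB$ or $\AbB$, the formula $\f{gain}_X$ uses only $[X]$, the formula
$\f{count}$ only $\dia{\ov A}$, and the other two only $\dia X$.

\begin{lemma}\label{lem:gadgets}
In the situation of Lemma~\ref{lem:lay}, the letters $p,q,s$ can be interpreted
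so as to satisfy
\begin{enumerate}
\item[(a)] $\f{gain}_X$ iff the trace is gainy, provided that the code suits $X$;
\item[(b)] $\f{loss}_X$ iff the trace is lossy, provided that the code suits $X$;
\item[(c)] $\f{len}_X$ iff $|u_{i+1}|\le|v_i|$ for all $i$;
\item[(d)] $\f{count}$ iff, for all $i$, no letter occurs more often in
$u_{i+1}$ than in $v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider one rectangle $I\times J$ at a time. When we construct a valuation,
$p,q,s$ are false outside the rectangles.

(a) Suppose that $\f{gain}_X$ holds. For each output position $x\in I$, choose
$f(x)\in J$ such that $[x,f(x)]$ satisfies $p\wedge\f{eq}$. Let $x<_1x'$ be
consecutive output positions. The box excludes $f(x)<_2f(x')$. The outputs at
$x$ and $x'$ differ, which excludes $f(x)=f(x')$. So $f$ is a matching.
Conversely, let $p$ be the graph of a matching.

(b) Formula~\eqref{eq:l1} says that, within the rectangle, if $s$ holds at
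$[x,y']$ and $y<_2y'$, then $s$ holds at $[x,y]$. Suppose that $\f{loss}_X$
holds. For an input position $y\in J$, let $f(y)$ be the $<_1$-greatest $x\in I$
such that $s$ holds at $[x,y]$. It exists by~\eqref{eq:l2}. If $\f{eq}$ failed
at $[f(y),y]$, then \eqref{eq:l3} would give an $s$-interval $[x',y']$ of the
same rectangle with $f(y)<_1x'$ and $y<_2y'$. Then $s$ would hold at $[x',y]$,
against the choice of $f(y)$. Thus $f$ preserves letters. By~\eqref{eq:l1},
$y<_2y'$ implies $f(y')\le_1f(y)$. Consecutive inputs differ, so the inequality
is strict and $f$ is a matching.

Conversely, let $f$ be a matching from $J$ to $I$. Each input position $y$ has a
$<_2$-successor $y^+$ in $J$, which is not an input position. Let $s$ hold at
$[x,z]\in I\times J$ iff $x\le_1f(y)$ and $z\le_2y^+$ for some input position
$y$. Then \eqref{eq:l1} holds. For an input position $y$, the letter $s$ holds
at $[x,y]$ iff $x\le_1f(y)$, which gives~\eqref{eq:l2}. If moreover $\f{eq}$
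fails at $[x,y]$, then $x<_1f(y)$, and $[f(y),y^+]$ is a witness
for~\eqref{eq:l3}.

(c) Apply the proof of~(b) after identifying the letters of $\Delta$. Each
$\hat w$ becomes a palindrome that depends only on $|w|$, so the kind of code is
irrelevant.

(d) The formula gives each input position $y\in J$ an output position $x\in I$
with the same letter such that $q$ holds at $[x,y]$. At most one $q$-interval
starts at $x$, so this map is injective. Conversely, let $q$ be the graph of a
letter-preserving injection.
\end{proof}

Let $\cF$ be a $B$-fragment. If $\cF_\Box\not\subseteq\cQ$, then $\cF$ expresses
the box of some cone relation, either directly or as $[B][E]$ or $[B][\ov E]$.
In the same way, if $\cF_\Diamond\not\subseteq\cQ$, then $\cF$ expresses the
diamond of some cone relation.

\begin{lemma}\label{lem:lower}
The lower bounds and the undecidability claim in Theorem~\ref{thm:fin}(ii)--(iv)
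hold. If $\cF$ includes $\AbB$, they also hold over $\N$.
\end{lemma}

\begin{proof}
We combine Lemmas~\ref{lem:lay} and~\ref{lem:gadgets} with
Fact~\ref{fact:machines}. In case~(ii) we have $\ov A\in\cF_\Diamond$. For a
counter system, $\f{lay}\wedge\f{count}$ is satisfiable iff there is a finite
accepting lossy trace. In case~(iii), $\cF$ expresses
$\f{lay}\wedge\f{gain}_X$ or $\f{lay}\wedge\f{loss}_X$ for some cone relation
$X$, and we use codes that suit $X$.

In case~(iv) we have $\cF_\Box\not\subseteq\cQ$ and
$\cF_\Diamond\not\subseteq\cP$. So $\cF$ expresses some $\f{gain}_X$, and also
$\f{count}$ or some $\f{len}_Y$. Take the conjunction of these two formulas with
$\f{lay}$, for codes that suit $X$. It is satisfiable iff there is a finite
accepting trace with $v_i\preceq u_{i+1}$ and $|u_{i+1}|\le|v_i|$ for all $i$,
that is, an exact one.

Over $\N$ the region of the $\AbB$ layout is always finite, so the same
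reductions apply.
\end{proof}

For infinite traces, we build $(\Sigma,\f{Adj})$ from copies of a trim automaton
for the blocks, with no marker $\rmk$ and no last block. An infinite path from
$\lm$ then either is a code of an infinite trace or has a block that never ends.
Let $\f{acc}\subseteq\Sigma$ mark the rightmost positions of the blocks whose
$v_i$ is in $\f{Fin}$.

\begin{lemma}\label{lem:inf}
A $B$-fragment $\cF\not\subseteq(\cQ;\cP)$ is undecidable over $\Z$ and over
strongly discrete orders. If it includes $\AB$, it is also undecidable over
$\N$.
\end{lemma}

\begin{proof}
The fragment $\AbB$ is undecidable over strongly discrete orders by the mirror
image of~\cite[Lemma 2]{Source}. The formulas of that reduction force an
infinite past, and $\AbB$ cannot see the points to the right of the current
interval. So the reduction also applies to $\Z$.

Let $\cF$ include $\AB$. In $\f{lay}$, replace $G(\dia A\top\vee\rmk^r)$ by
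$[A]\dia A\f{acc}^r$. Over a strongly discrete order, the region is then
isomorphic to $\N$ and spells a code of an infinite accepting trace. Every such
code arises over $\N$ and over $\Z$. The proofs of Lemma~\ref{lem:lay}(b,c) and
Lemma~\ref{lem:gadgets} are unchanged. If $\cF_\Box\not\subseteq\cQ$, we use
$\f{gain}_X$ and Fact~\ref{fact:machines}(d). Otherwise
$\cF_\Diamond\not\subseteq\cP$, and we use $\f{count}$ or $\f{loss}_X$ and
Fact~\ref{fact:machines}(c), with $\f{Fin}=\Delta^*$.
\end{proof}

\section{Hyper-Ackermann-Completeness}\label{sec:up}

This section proves that finite satisfiability for $\HSb$ and $\HSd$ is in
$\HAck$. We first study an order on words. We then turn models into runs of a
transition system on words, and use the order to bound the length of a shortest
accepting run. We write $\al(u)$ for the set of letters of $u$.

\begin{definition}
A \emph{folding} of a word $v$ onto a word $u$ is a letter-preserving surjection
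$h$ from the positions of $v$ to those of $u$ such that both $\min h^{-1}(j)$
and $\max h^{-1}(j)$ increase with $j$. We write $u\sqsubseteq v$ if there is
such a folding.
\end{definition}

For example, $abc\sqsubseteq abcabc$, but $ab\not\sqsubseteq aba$. The two
monotonicity conditions are equivalent to the following property:
\begin{equation}\label{eq:fold}
\text{if $j<h(i)$ (resp., $j>h(i)$), then $j=h(i')$ for some $i'<i$
(resp., $i'>i$).}
\end{equation}
It follows that foldings compose. Moreover, $\sqsubseteq$ is compatible with
concatenation, and $u\sqsubseteq v$ implies $u\preceq v$ and $\al(u)=\al(v)$.

Let $\Gamma$ be a nonempty alphabet and $N\ge1$. A word is \emph{$N$-rich over
$\Gamma$} if it is a concatenation of $N$ words whose alphabet is exactly
$\Gamma$. It is then $N'$-rich for $1\le N'\le N$, and every word over $\Gamma$
of length at most $N$ is a subword of it. We use two factorizations of a word
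$v\in\Gamma^*$. The first is H\'ebrard's arch factorization~\cite{Hebrard}.
\begin{enumerate}
\item[(F1)] If $v$ is not $N$-rich, then $v=z_1c_1z_2\cdots c_{r-1}z_r$, where
$r\le N$, the $c_i$ are letters, and each $z_i$ misses a letter of $\Gamma$. To
see this, repeatedly cut off the shortest prefix with alphabet $\Gamma$.
\item[(F2)] If $v$ is $N$-rich and $N\ge2$, then $v=zc\,m\,c'z'$, where $zc$ is
the shortest prefix and $c'z'$ the shortest suffix with alphabet $\Gamma$. The
word $z$ misses the letter $c$, and $z'$ misses $c'$. If $N>2$, then $m$ is
$(N-2)$-rich.
\end{enumerate}

\begin{lemma}\label{lem:insert}
Let $a\sqsubseteq a'$ and $b\sqsubseteq b'$ be words with alphabet $\Gamma$. Let
$m\in\Gamma^*$, and let $m'$ be $2|amb|$-rich over $\Gamma$. Then
$amb\sqsubseteq a'm'b'$.
\end{lemma}

\begin{proof}
Write $m'=m_1m_2$ with $mb\preceq m_1$ and $am\preceq m_2$, and fix occurrences
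of these two subwords. On $a'$ and $b'$, let $h$ be the given foldings. Send the
fixed occurrence of $mb$ to the suffix $mb$ of $amb$, and that of $am$ to the
prefix $am$. Send every other position of $m_1$ to a position of $a$ with the
same letter, and every other position of $m_2$ to a position of $b$ with the
same letter.

The least preimages of the positions of $a$ lie in $a'$, in increasing order.
Those of the positions of $mb$ form the fixed occurrence in $m_1$. So
$\min h^{-1}$ is increasing. Symmetrically, the greatest preimages are the fixed
occurrence of $am$ in $m_2$, followed by the greatest preimages in $b'$.
\end{proof}

Put $K_0=0$ and $K_k=(4K_{k-1}+6)(K_{k-1}+1)$. This sequence grows doubly
exponentially.

\begin{lemma}\label{lem:short}
If $|\al(v)|\le k$, there is $u\sqsubseteq v$ with $|u|\le K_k$.
\end{lemma}

\begin{proof}
We use induction on $k$; the empty word is trivial. Let $\Gamma=\al(v)$,
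$K=K_{k-1}$, and $N=4K+6$. If $v$ is not $N$-rich, shorten each $z_i$ in~(F1) by
the induction hypothesis. The result has length at most $N(K+1)$. Otherwise,
shorten $z$ and $z'$ in~(F2). This gives $a\sqsubseteq zc$ and
$b\sqsubseteq c'z'$ of length at most $K+1$. The middle factor is $(4K+4)$-rich,
so $ab\sqsubseteq v$ by Lemma~\ref{lem:insert}.
\end{proof}

A sequence $u_0,u_1,\dots$ is \emph{bad} for an order $\le$ if there are no
$i<j$ with $u_i\le u_j$. The \emph{norm} of an ordinal below $\varepsilon_0$ is
the largest coefficient in its hereditary Cantor normal form. We need the
following length bound, which combines~\cite[Theorem 3.3]{Schmitz14}
with~\cite[Section 4.1]{Schmitz16}.

\begin{fact}\label{fact:ord}
For every increasing primitive recursive $g$ with $g(x)>x$, there is a multiply
recursive $p$ with the following property. Every strictly decreasing sequence of
ordinals $\alpha_0,\alpha_1,\dots$ below $\omega^{\omega^n}$ in which $\alpha_i$
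has norm at most $g^i(n)$ has length at most $F_{\omega^\omega}(p(n))$.
\end{fact}

The next proof describes the possible continuations of a bad sequence by regular
expressions, in the style of Murthy and Russell's proof of Higman's
lemma~\cite{MR}. Here every star must be flanked by expressions to which
Lemma~\ref{lem:insert} applies.

\begin{lemma}\label{lem:wqo}
Over a finite alphabet $S$, every $\sqsubseteq$-bad sequence $u_0,u_1,\dots$ is
finite. If $|S|\le n$ and $|u_i|\le n(i+1)$ for all $i$, its length is at most
$F_{\omega^\omega}(p(n))$, for a fixed multiply recursive $p$.
\end{lemma}

\begin{proof}
\emph{Patterns} are the regular expressions generated by
\[
\pi::=\varepsilon\mid c\mid\pi\pi\mid\pi_1\Gamma^*\pi_2,
\]
where $c\in S$ and, in the last case, $\Gamma\neq\emptyset$ is exactly the set
of letters of $\pi_1$ and exactly that of $\pi_2$. We regard a pattern as a
sequence of letters and \emph{stars} $\Gamma^*$, and measure its length
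accordingly. The \emph{size} of the star $\Gamma^*$ is $|\Gamma|$. All words
that match a pattern have the same alphabet. Replacing a star $\Gamma^*$ in a
pattern by a pattern with letters in $\Gamma$ gives a pattern with the same
alphabet. We make three observations.
\begin{enumerate}
\item[(a)] Let $u$ and $v$ match $\pi$. If each star $\Gamma^*$ matches a factor
of $v$ that is $2|u|$-rich over $\Gamma$, then $u\sqsubseteq v$.
\item[(b)] If $|\Gamma|=k$, every word in $\Gamma^*$ matches a pattern of length
less than $4^k$.
\item[(c)] If $|\Gamma|=k\ge1$, every word in $\Gamma^*$ that is not $N$-rich
matches a pattern of length less than $N4^{k-1}$ whose stars have size less than
$k$.
\end{enumerate}
Observation~(a) follows from Lemma~\ref{lem:insert} by induction on $\pi$. We
prove (b) and (c) together by induction on $k$, the case $k=0$ being trivial.
For~(c), apply (b) to the words $z_i$ of~(F1). For~(b), use (c) if the word is
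not $2$-rich. Otherwise, (F2) gives a pattern $\pi c\,\Gamma^*c'\pi'$ of length
at most $2(4^{k-1}-1)+3<4^k$.

Let $n\ge|S|$. We construct finite sets $\Pi_i$ of patterns such that every
$u_j$ with $j\ge i$ matches a member of $\Pi_i$. By~(b), we can take for $\Pi_0$
all patterns of length less than $4^n$. Given $\Pi_i$, choose $\pi\in\Pi_i$
matched by $u_i$. To form $\Pi_{i+1}$, remove $\pi$ and add all its
\emph{refinements}. A refinement replaces one star $\Gamma^*$ of $\pi$ by a
pattern with letters in $\Gamma$, of length less than $2|u_i|4^n$, whose stars
have size less than $|\Gamma|$. Suppose that $j>i$ and $u_j$ matches $\pi$.
Since $u_i\not\sqsubseteq u_j$, by~(a) some star matches a factor of $u_j$ that
is not $2|u_i|$-rich. By~(c), $u_j$ matches a refinement.

Let $w(\pi)$ be the natural sum of the ordinals $\omega^{|\Gamma|-1}$ over the
stars $\Gamma^*$ of $\pi$. Let $\alpha_i<\omega^{\omega^n}$ be the natural sum
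of the ordinals $\omega^{w(\pi)}$ over $\pi\in\Pi_i$. Refinement strictly
decreases $w$, so $\alpha_0>\alpha_1>\cdots$. Hence the sequence is finite.

If $|u_i|\le n(i+1)$ for all $i$, the patterns in $\Pi_i$ have length at most
$\lambda_i=4^n(1+2ni^2)$. Thus $|\Pi_i|\le(n+2^n+1)^{\lambda_i}$. The norm of
$\alpha_i$ is at most $\max(n,\lambda_i,|\Pi_i|)\le g(n+i)$, for a fixed
increasing elementary function $g$ with $g(x)>x$. As $g(n+i)\le g^i(g(n))$,
Fact~\ref{fact:ord} applies with $g(n)$ in place of $n$.
\end{proof}

We now return to satisfiability. The intervals with left endpoint $x$ form
\emph{column} $x$, and those with right endpoint $y$ form \emph{row} $y$.

\begin{definition}
A \emph{crossword} consists of finite sets $T$ of \emph{types} and $\Lambda$ of
\emph{labels}, and of nondeterministic finite automata for languages
$W\subseteq T^+$, $C_t\subseteq(T\times\Lambda)^*$, and $R_t\subseteq\Lambda^*$,
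for $t\in T$. A \emph{solution} is a word $t_0\cdots t_n\in W$ together with
labels $\ell(x,y)$, for $0\le x<y\le n$, such that for all $0\le x,y\le n$,
\[
(t_{x+1},\ell(x,x+1))\cdots(t_n,\ell(x,n))\in C_{t_x}
\quad\text{and}\quad
\ell(0,y)\cdots\ell(y-1,y)\in R_{t_y}.
\]
The crossword is \emph{universal} if each $R_t$ is closed under subwords. It is
\emph{existential} if each $R_t$ is upward closed under $\sqsubseteq$, and is
closed under deleting an occurrence of a label that is neither its first nor its
last. It is \emph{unordered} if membership of a word in $R_t$ depends only on
its alphabet.
\end{definition}

\begin{lemma}\label{lem:cross}
From a formula $\varphi$ one can compute in exponential time a crossword that
has a solution iff $\varphi$ has a finite model. It is universal if
$\varphi\in\HSb$, existential if $\varphi\in\HSd$, and unordered if
$\varphi\in(\cQ;\cQ)$.
\end{lemma}

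\begin{proof}
Use~\eqref{eq:def} to eliminate the box $[\ov L]$ and all operators for
$L,D,\ov D,O,\ov O$. This preserves membership in each of the three fragments.
We keep $\dia{\ov L}$, since $\dia{\ov A}$ is not available in $\HSb$.

A label is a set of subformulas of $\varphi$ that contains neither $\bot$ nor a
pair $p,\neg p$, and that contains both conjuncts of each of its conjunctions
and some disjunct of each of its disjunctions. In particular, $\emptyset$ is a
label. A type is a set of \emph{marks} and of subformulas whose main operator is
for $A$, $\ov A$, or $\ov L$. The marks are $\star$ and one symbol
$\star_\theta$ for each subformula $\theta=\dia{\ov L}\psi$. The column
languages express the following conditions.
\begin{enumerate}
\item[(C1)] A formula in $\ell(x,y)$ whose main operator is for $A$ belongs to
$t_y$. One whose main operator is for $\ov A$ or $\ov L$ belongs to $t_x$.
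\item[(C2)] If $\dia A\psi$ (resp., $[A]\psi$) is in $t_x$, then $\psi$ is in
some (resp., every) label of column $x$.
\item[(C3)] If $\dia B\psi$ (resp., $[B]\psi$) is in a label, then $\psi$ is in
some (resp., every) earlier label of its column. The same holds for $\ov B$ and
later labels.
\item[(C4)] If $\star\in t_x$, then $\varphi$ is in some label of column $x$. If
$\star_\theta\in t_x$, where $\theta=\dia{\ov L}\psi$, then there is $y$ with
$\psi\in\ell(x,y)$ and $\theta\notin t_y$.
\end{enumerate}
The row languages express the following conditions.
\begin{enumerate}
\item[(R1)] If $\dia{\ov A}\psi$ (resp., $[\ov A]\psi$) is in $t_y$, then $\psi$
is in some (resp., every) label of row $y$.
\item[(R2)] If $\dia E\psi$ (resp., $[E]\psi$) is in a label, then $\psi$ is in
some (resp., every) later label of its row. The same holds for $\ov E$ and
earlier labels.
\end{enumerate}
The language $W$ says that some type contains $\star$. For each
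$\theta=\dia{\ov L}\psi$, it also says that the points whose type contains
$\theta$ form a final segment, and that some type contains $\star_\theta$ if
this segment is nonempty. For a single subformula, each condition is checked by
an automaton with a constant number of states. The product automata therefore
have exponential size.

Given a solution, let $p$ hold at $[x,y]$ iff $p\in\ell(x,y)$. By induction,
every formula in $\ell(x,y)$ holds at $[x,y]$. All cases are immediate except
that of $\theta=\dia{\ov L}\psi$. There $\theta\in t_x$, so some $\ell(x',y')$
contains $\psi$ while $\theta\notin t_{y'}$, and hence $y'<x$. By~(C4),
$\varphi$ holds somewhere.

Conversely, given a finite model, label each interval with the subformulas true
at it. Put a formula for $A$ or $\ov A$ in a type iff the conclusion of (C2) or
(R1) holds for it. Put $\theta=\dia{\ov L}\psi$ in $t_x$ iff some
$\psi$-interval ends before $x$. Place $\star$ at the left endpoint of a
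$\varphi$-interval. Place $\star_\theta$ at the left endpoint of a
$\psi$-interval with least right endpoint, if there is one. This is a solution.

If $\varphi\in\HSb$, then (R1) and (R2) concern boxes only, and they pass to
subwords. If $\varphi\in(\cQ;\cQ)$, only (R1) is present, and it depends only on
the set of labels in the row. If $\varphi\in\HSd$, there are also the diamond
cases of~(R2). They are upward closed under $\sqsubseteq$ by~\eqref{eq:fold}.
They survive the permitted deletions, because a witness can always be chosen to
be the first or the last occurrence of its label.
\end{proof}

A solution can be built one row at a time. Let $S$ be the disjoint union of the
state sets of the automata for $W$ and for the $C_t$. A \emph{configuration} is
a word $w\,s_1\cdots s_m$ over $S$, where $w$ is a state for $W$ and the $s_i$
are states of column automata. There is a step
\[
w\,s_1\cdots s_m\ \longrightarrow\ w'\,s'_1\cdots s'_m\,s'_{m+1}
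\]
if, for some $t\in T$ and some row $\ell_1\cdots\ell_m\in R_t$, there are
transitions from $w$ to $w'$ on $t$ and from each $s_i$ to $s'_i$ on
$(t,\ell_i)$, and $s'_{m+1}$ is an initial state for $C_t$. The initial
configurations are the initial states for $W$. A configuration is
\emph{accepting} if all its letters are final states. The crossword has a
solution iff some run leads from an initial configuration to an accepting one.
Let $U_k$ be the set of configurations from which an accepting one can be
reached in at most $k$ steps.

\begin{lemma}\label{lem:box}
For a universal crossword, each $U_k$ is downward closed under $\preceq$ within
the set of configurations. Solvability of universal crosswords is in $\HAck$.
\end{lemma}

\begin{proof}
Let $c\preceq d$ be configurations, so that $c$ results from $d$ by deleting
columns. Delete the same columns throughout a run from $d$ to an accepting
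configuration. Each row is replaced by a subword, so we obtain a run of the same
length from $c$ to an accepting configuration.

Now let $c_0,\dots,c_r$ be a shortest run from an initial configuration to an
accepting one. If $c_i\preceq c_j$ with $i<j$, then $c_i\in U_{r-j}$, which
gives a shorter run. So the run is bad for $\preceq$, and hence for
$\sqsubseteq$. Since $|c_i|=i+1$, Lemma~\ref{lem:wqo} bounds $r$. It remains to
search all runs up to that bound.
\end{proof}

\begin{lemma}\label{lem:dia}
Solvability of existential crosswords is in $\HAck$.
\end{lemma}

\begin{proof}
We first show that each $U_k$ is upward closed under $\sqsubseteq$. Let $h$ fold
a configuration $d$ onto a configuration $c$. Both have exactly one state for
$W$, so $h$ restricts to a folding of their columns. Given a step $c\to c'$, use
the same type and the same transition for $W$ from $d$, and let column $i$ of
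$d$ copy the label and the transition of column $h(i)$ of $c$. Then $h$ folds
the new row onto the old one, so the new row is in $R_t$. Appending the same
initial state, we obtain a step $d\to d'$ with $c'\sqsubseteq d'$. Finally, if
$c$ is accepting, so is $d$, as they have the same letters.

Let $r$ be the length of a shortest run from an initial configuration to an
accepting one. For $0\le k\le r$, the configuration $d_k$ that lies $k$ steps
before its end belongs to $U_k\setminus U_{k-1}$, where $U_{-1}=\emptyset$. We
replace $d_k$ by a short configuration with the same property.

Consider the $k$ rows used after $d_k$. Mark the first position of $d_k$, and
mark every column of $d_k$ that holds the first or the last occurrence of some
label in one of these rows. At most $2k|\Lambda|+1$ positions are marked.
Deleting any set of unmarked columns leaves each of the $k$ rows in its
language, so the resulting configuration is in $U_k$. By Lemma~\ref{lem:short},
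we can replace each maximal unmarked factor $z$ of $d_k$ by some
$z'\sqsubseteq z$ with $|z'|\le K_{|S|}$. Call the result $c_k$. Since
$z'\preceq z$, we have only deleted unmarked columns, and $c_k\in U_k$. Since
$c_k\sqsubseteq d_k$ and $U_{k-1}$ is upward closed, $c_k\notin U_{k-1}$.
Moreover,
\[
|c_k|\le(2k|\Lambda|+1)(K_{|S|}+1)\le n(k+1),
\qquad\text{where }n=2|\Lambda|(K_{|S|}+1)\ge|S|.
\]
If $c_i\sqsubseteq c_j$ with $i<j$, then $c_j\in U_i\subseteq U_{j-1}$, which is
false. So $c_0,\dots,c_r$ is bad, and Lemma~\ref{lem:wqo} bounds $r$. As $n$ is
elementary in the size of the crossword, the search for a run is in $\HAck$.
\end{proof}

Lemmas~\ref{lem:cross}--\ref{lem:dia} and Lemma~\ref{lem:lower} prove parts
(iii) and (iv) of Theorem~\ref{thm:fin}.

\section{Ackermann- and EXPSPACE-Completeness}\label{sec:low}

The upper bound in Theorem~\ref{thm:fin}(ii) is the known one for
$\AABB$~\cite{MPS,Schmitz16}. We derive it for crosswords, since
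Section~\ref{sec:nat} needs it in that form.

\begin{lemma}\label{lem:ack}
Solvability of unordered crosswords is in $\Ack$.
\end{lemma}

\begin{proof}
An unordered crossword is existential, and the copying argument of
Lemma~\ref{lem:dia} now works for every letter-preserving surjection $h$. Map
each $c_k$ of that proof to the vector in $\N^{2|S|}$ that records, for each
letter, its number of occurrences and a bit that is $1$ iff it is absent. If the
vector of $c_i$ is componentwise at most that of $c_j$, there is a
letter-preserving surjection from $c_j$ to $c_i$, and so $c_j\in U_i$. Hence the
vectors form a bad sequence. A bad sequence of vectors of dimension at most
$2n$, whose $k$-th member has entries at most $n(k+1)$, has length at most
$F_\omega(p(n))$ for a fixed primitive recursive $p$~\cite{FFSS}.
\end{proof}

\begin{lemma}\label{lem:exp}
Satisfiability for $(\cQ;\cP)$ is in EXPSPACE over finite orders, $\N$, $\Z$,
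and strongly discrete orders.
\end{lemma}

\begin{proof}
Over finite orders, the crossword of Lemma~\ref{lem:cross} is both universal and
unordered. By the deletion and copying arguments above, removing repeated
letters from a configuration does not affect its membership in $U_k$. So we can
search for a run nondeterministically while storing at most $|S|$ letters. This
takes exponential space.

On an infinite strongly discrete order,
$[U]\chi=[L][\ov L]\chi\wedge[\ov L][L]\chi$ says that $\chi$ holds at all
intervals. Working from the inside out, replace each subformula $[\ov A]\psi$ by
a new letter $q$, and add the conjunct $[U](\psi\vee[A]\neg q)$. This conjunct
says precisely that $q$ implies $[\ov A]\psi$ everywhere. The replaced
occurrences are positive, so satisfiability is preserved. The result is an
$\ABBL$-formula of polynomial size, and $\ABBL$ is in EXPSPACE over strongly
discrete orders~\cite{BSS}. The formulas $\dia A\top\wedge[A]\dia A\top$ and
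$\dia{\ov L}\top\wedge[\ov L]\dia{\ov L}\top$ express unboundedness on the right
and on the left. With them and their negations, we can test each of the three
infinite orders separately.
\end{proof}

The fragment $\AB$ is EXPSPACE-hard over finite orders, $\N$, and strongly
discrete orders~\cite{MPSS,Finite,Source}. It cannot look to the left of the
current interval, so it is EXPSPACE-hard over $\Z$ too. Every $B$-fragment
included in $(\cQ;\cP)$ includes $\AB$. Together with Lemmas~\ref{lem:lower}
and~\ref{lem:inf}, this completes the proofs of Theorems~\ref{thm:fin}
and~\ref{thm:sd}.

\section{Decidability and Complexity over $\N$}\label{sec:nat}

The decidability of $\fr{\ov AB\ov B}$ over $\N$ is explained in~\cite{Source}
by the fact that its formulas see only finitely many columns. Combined with
Lemma~\ref{lem:dia}, this idea reaches a larger fragment. Put
\[
\cN_1=\bigl(\{\ov A,B,\ov L\};\ \cH\bigr),\qquad
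\cN_2=\bigl(\{\ov A,B,\ov B,\ov L\};\ \cH\setminus\{A,L,E,O\}\bigr).
\]

\begin{theorem}\label{thm:nat}
A $B$-fragment is decidable over $\N$ iff it is included in $(\cQ;\cP)$, in
$\cN_1$, or in $\cN_2$. In that case, its complexity over $\N$ is the one given
by Theorem~\ref{thm:fin}.
\end{theorem}

\begin{proof}
Fragments of $(\cQ;\cP)$ were treated in Section~\ref{sec:low}. All other
fragments that include $\AB$ are undecidable by Lemma~\ref{lem:inf}, and none of
them is included in $\cN_1$ or $\cN_2$. We may thus assume that $\cF$ includes
$\AbB$. The lower bounds for the decidable cases are then given by
Lemma~\ref{lem:lower}.

\medskip\noindent\emph{The fragment $\cN_1$.}
A box of $\cN_1$ evaluated at $[x,y]$ ranges over finitely many intervals, all
within $[0,y]$. By induction, a formula that holds at an interval of a model
over $\N$ holds there in all sufficiently long finite initial segments.
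Conversely, a formula that holds in a finite model remains true when points are
appended on the right. So satisfiability over $\N$ coincides with finite
satisfiability.

\medskip\noindent\emph{The fragment $\cN_2$.}
For a model $M$ over $\N$, the \emph{strip} $M_m$ is its restriction to the
intervals with left endpoint at most $m$. The boxes of $\cN_2$ never leave a
strip, so truth in $M_m$ implies truth in $M$. Conversely, for every
$\psi\in\cN_2$ and every $k$, the following holds for all large enough $m$: each
interval with left endpoint at most $k$ that satisfies $\psi$ in $M$ satisfies
it in $M_m$. This is proved by induction on $\psi$. The only operator that
increases the left endpoint is $\dia D$. For $\dia D\chi$ and each $x\le k$,
choose a witness for the shortest interval $[x,y]$ that satisfies $\dia D\chi$,
if there is one. It is also a witness for all longer intervals of the column.
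Apply the induction hypothesis to $\chi$ and to a bound on the left endpoints of
these finitely many witnesses.

It therefore suffices to decide satisfiability in strips. The equivalences
in~\eqref{eq:def} for $\ov L,D,\ov D,\ov O$ remain valid there. So we may assume
that $\varphi$ uses only $\dia E$, $\dia{\ov E}$, and operators for
$\ov A,B,\ov B$. As in Lemma~\ref{lem:cross}, $\varphi$ is satisfiable in a
strip iff, for some $m$, there are types $t_0,\dots,t_m$, one of which contains
$\star$, and labels $\ell(x,y)$ for $x\le m$ and $y>x$, that satisfy (C1), (C3),
(C4), (R2), and, for $y\le m$, also (R1).

The rows $y>m$ are words of length $m+1$. Choose $m\le r<n$ such that every row
after row $r$ occurs infinitely often, and occurs among the rows $r+1,\dots,n$.
Replace the rows after row $n$ by repetitions of the rows $r+1,\dots,n$. The
labels of each column now form a word $\alpha\beta^\omega$, where $\alpha$
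extends up to row $r$. Only (C3) needs to be checked. A formula $\dia B\psi$
keeps its witness in $\alpha\beta$. A witness for $\dia{\ov B}\psi$ that was not
in $\alpha$ has a label that occurs in $\beta$. If $[B]\psi$ occurs in $\beta$,
it occurred infinitely often, so $\psi$ is in all labels of the column. If
$[\ov B]\psi$ occurs anywhere, then $\psi$ is in all labels that occurred
infinitely often, and so in all labels of $\beta$. The remaining cases concern
$\alpha$ alone.

Such ultimately periodic labelings are described by a crossword on the points
$0,\dots,n$. A type also records whether its point lies in $[0,m]$, in $(m,r]$,
or in $(r,n]$. The language $W$ requires these three zones to occur in this
order and the last to be nonempty. It allows formulas and marks in the first
zone only, and requires $\star$ to occur. The columns $x>m$ must be filled with
the label $\emptyset$, which has no effect on~(R2). For the columns $x\le m$, we
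impose (C3) on $\alpha\beta^\omega$, where $\beta$ is the part of the column in
the last zone. For each subformula, this is a fixed regular condition on the
zones and on the occurrences of the subformula and of its argument. The
crossword therefore has exponential size. Its row languages are still given by
(R1) and (R2). So it is existential, and it is unordered if the original formula
is in $(\cQ;\cQ)$. Lemmas~\ref{lem:dia} and~\ref{lem:ack} give the upper bounds.

\medskip\noindent\emph{The remaining fragments.}
Let $\cF$ be included in neither $\cN_1$ nor $\cN_2$. If
$\cF_\Box\not\subseteq\cQ$, it is undecidable by Lemma~\ref{lem:lower}.
Otherwise, we define an operator $G$ of $\cF$ that says, over $\N$, that its
argument holds at all intervals. If $\cF_\Box$ contains $A$ or $L$, take
$G\psi=[L][\ov L]\psi$, using~\eqref{eq:def}. If it does not, then
$\ov B\in\cF_\Box$, and $\cF_\Diamond$ contains some $X\in\{A,L,E,O\}$. In this
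case take
\[
G\psi=[\ov B]\dia X\bigl([B][B]\bot\wedge[\ov L]\psi\bigr).
\]
Here $[B][B]\bot$ defines the intervals of length at most $2$. Every interval
$[x_0,y]$ with $y>y_0$ has an $R_X$-successor of this kind, and each such
successor starts at $y-2$ or later. As $y$ is arbitrarily large, $G$ has the
required meaning.

Given a counter system, take the graph $(\Sigma,\f{Adj})$ for plain codes of
infinite traces. Write the $\AbB$ versions of $\f{lay}$ and $\f{count}$ with the
new operator $G$ and with $\f{inside}=\top$. Replace the conjunct
$[\ov A]\rmk^r$ by the requirement that $x_0$ lies in a block other than the
first. In a model of these formulas, the points of $\N$ spell an infinite path
from $\lm$ whose first block ends. Suppose that a block $I$ ends and that the
next block $J$ does not. By our choice of blocks for counter systems, $J$ has
infinitely many input positions. But $\f{count}$ maps them injectively into $I$,
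which is impossible. So the path is a code of an infinite trace, and this trace
is lossy by the proof of Lemma~\ref{lem:gadgets}(d). Conversely, every infinite
lossy trace gives a model. Undecidability follows from
Fact~\ref{fact:machines}(c).
\end{proof}

\end{document}
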